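# Primal and Dual Values of Uniformly Continuous Equilibrium Problems in Nonreflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far apart the values of a generalized equilibrium problem and of its dual equilibrium problem can be when the space is not reflexive. The bifunction is saddle, null on the diagonal, and has a prescribed modulus of continuity. The convex term is lower semicontinuous and supercoercive, and satisfies an interiority condition. When the feasible set varies among the closed convex subsets of a bounded closed convex set, we determine the closure of the set of all pairs of values. It depends only on the modulus and on the double limit measure of weak noncompactness. For $L$-Lipschitz bifunctions, a fixed convex term and a fixed separable feasible set, we express the supremum of the duality gap through a third Fenchel conjugate. For the unconstrained problem with convex term $\frac12\|\cdot\|^2$, this supremum is $L^2/3$ in every nonreflexive space, separable or not.

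**Keywords:** Duality gap, equilibrium problems, Fenchel conjugation, measure of weak noncompactness.

**2020 Mathematics Subject Classification:** 49J40, 49N15, 49J35, 46B10.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, let $f$ be a real bifunction on $C\times C$, and let $h$ be a proper convex function on $X$. The generalized equilibrium problem asks for $\bar x\in C_1:=C\cap\operatorname{dom}h$ such that

$$f(\bar x,y)+h(y)\ge h(\bar x)\qquad\forall y\in C.\tag{EP$_f$}$$

Bianchi, Hadjisavvas and Pini [2], extending the finite-dimensional work [3], attach to it the problem of finding $\bar x^*\in X^*$ such that

$$\Phi_f(\bar x^*,y^*)+h^*(-y^*)\ge h^*(-\bar x^*)\qquad\forall y^*\in X^*,\tag{DEP$_f$}$$

where

$$\Phi_f(x^*,y^*)=\sup_{y\in C}\inf_{x\in C}\big(\langle y^*,y\rangle-\langle x^*,x\rangle-f(x,y)\big).$$

The values of the two problems are

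$$p=\inf_{x\in C_1}\sup_{y\in C_1}\big(h(x)-h(y)-f(x,y)\big),\qquad d=\sup_{x^*\in X^*}\inf_{y^*\in X^*}\big(\Phi_f(x^*,y^*)+h^*(-y^*)-h^*(-x^*)\big).$$

For reflexive $X$, semicontinuous saddle $f$ null on the diagonal, and lower semicontinuous supercoercive $h$, it is proved in [2, Theorem 4.3] that $p=d=0$. Our question is: *which pairs $(p,d)$ occur when $X$ is not reflexive?*

Multiplying the data by a constant multiplies both values, so a normalization is needed. We prescribe a modulus of continuity for $f$. Consider, for instance, saddle bifunctions that are null on the diagonal and $L$-Lipschitz in each variable, and functions $h$ satisfying condition (**H**) of Section 2. Then the answers are as follows.

(a) Let $C$ vary among the closed convex subsets of a bounded closed convex set $K$, and let $\gamma(K)$ be the double limit measure of weak noncompactness of $K$. The closure of the set of all pairs $(p,-d)$ is the lens
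$$\{(a,b)\in\mathbb R_+^2:\ (a+b)^2\le 2L\,\gamma(K)\min\{a,b\}\}.$$

(b) Let $C$ and $h$ be fixed, and let $h_C$ equal $h$ on $C$ and $+\infty$ elsewhere. If $C_1$ is separable, the supremum of $p-d$ over $f$ equals
$$2\sup\big\{h_C^{***}(x^*+\tfrac12\xi)-h_C^*(x^*):\ x^*\in X^*,\ \xi\in X^\perp,\ \|x^*+\xi\|\le L\big\}.$$
Without separability, this number is still an upper bound.

(c) If $C=X$ and $h=\frac12\|\cdot\|^2$, the supremum of $p-d$ is $L^2/3$ in every nonreflexive space.

Qualitative obstructions of this kind are well known. Wald's game [13] has no value. Minimax equalities are related to double limits and to weak compactness by Young [14] and Simons [12]. Gossez [7] found a coercive maximal monotone operator on $\ell^1$ whose range is not dense, and related operators are constructed in [1] in spaces containing $c_0$, $\ell^1$, the James space or its dual. The measure $\gamma$, which goes back to Grothendieck's criterion [8], is studied in [11]. The bound $p-d\le L\gamma(K)$ contained in (a) is a quantitative form of these classical ideas. To our knowledge, the curved boundary in (a) and the exact values in (b) and (c) are new. They depend on the vanishing of $f$ on the diagonal, which has no counterpart in a general minimax problem.

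Section 2 fixes the assumptions, identifies $-d$ with the value of the Minty problem, and gives two lemmas on $\gamma$. Section 3 proves (a) for an arbitrary concave modulus and applies it to the diagonal of $\Phi_f$. Section 4 proves (b). Section 5 treats radial functions $h$ and proves (c).

## 2. Preliminaries

We write $B_X$ for the closed unit ball and $\operatorname{co}$ for the convex hull. A *polytope* is the convex hull of a nonempty finite set. Let $X^\perp$ be the annihilator of $X$ in $X^{***}$. Then $X^{***}=X^*\oplus X^\perp$, and $\|x^*\|\le\|x^*+\xi\|$ for $x^*\in X^*$, $\xi\in X^\perp$.

For a proper, convex, lower semicontinuous function $\psi$ on $X$, the conjugates $\psi^{**}$ and $\psi^{***}$ are taken on $X^{**}$ and $X^{***}$. The epigraph of $\psi^{**}$ is the weak* closure of that of $\psi$.

We use three classical results (see [15] for the first two and [6] for the third).

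**F1** If $\phi,\psi$ are proper and convex, and $\psi$ is finite and continuous at a point of $\operatorname{dom}\phi$, then $\inf(\phi+\psi)=-\inf_{x^*}(\phi^*(x^*)+\psi^*(-x^*))$.

**F2** If $\phi:X\to\mathbb R$ is convex and continuous, $-\psi$ is proper and convex, and $\psi\le\phi$, then some continuous affine function lies between $\psi$ and $\phi$.

**F3** Let $D$ be convex and $P$ be compact and convex. If $F:D\times P\to\mathbb R$ is concave in the first variable, and convex and lower semicontinuous in the second, then $\min_P\sup_DF=\sup_D\min_PF$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,+\infty[$ with $\omega(0)=0$. We denote by $\mathcal F_\omega(C)$ the class of all $f:C\times C\to\mathbb R$ such that:

- $f$ is *saddle*, that is, concave in the first variable and convex in the second;
- $f(x,x)=0$ for all $x\in C$;
- $|f(x,y)-f(x',y)|\le\omega(\|x-x'\|)$ and $|f(x,y)-f(x,y')|\le\omega(\|y-y'\|)$ for all $x,x',y,y'\in C$.

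When $\omega(t)=Lt$ with $L>0$, we write $\mathcal F_L(C)$. These classes are convex, and they are stable under passage to the *mirror bifunction* $\hat f(x,y)=-f(y,x)$. On $h$ we always assume:

(**H**) $h:X\to\,]-\infty,+\infty]$ is convex and lower semicontinuous, $h(x)/\|x\|\to+\infty$ as $\|x\|\to+\infty$, and $\operatorname{int}\operatorname{dom}h\cap C\ne\emptyset$.

Thus $h^*$ is real-valued, and $h$ is continuous at a point of $C$. The interiority condition is the one used in [2, Theorem 4.4].

For $x,y\in C_1$ set
$$F(x,y)=f(x,y)+h(y)-h(x),\qquad q(f,h)=\inf_{y\in C_1}\sup_{x\in C_1}F(x,y).$$
The number $q$ is the value of the Minty problem. We have $q\ge0$, and $q$ is finite because $|f(x,y)|\le\omega(\|x-y\|)$ and $h$ is supercoercive.

**Proposition 2.1.** *Let $f\in\mathcal F_\omega(C)$ and let (**H**) hold. Then $p(f,h)=q(\hat f,h)$ and $d(f,h)=-q(f,h)$.*

*Proof.* The first equality follows from the definitions. For the second, consider the Fitzpatrick transform
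$$\varphi_f(y,x^*)=\sup_{x\in C}\big(\langle x^*,x\rangle+f(x,y)\big)\quad(y\in C),$$
extended by $+\infty$ for $y\notin C$. Then $\Phi_f(x^*,\cdot)=(\varphi_f(\cdot,x^*))^*$. By the modulus condition, the convex function $\varphi_f(\cdot,x^*)$ is either identically $+\infty$ or finite on all of $C$. In both cases, using F1 in the second,
$$\inf_{y^*}\big(\Phi_f(x^*,y^*)+h^*(-y^*)\big)=-\inf_{y\in C_1}\big(\varphi_f(y,x^*)+h(y)\big).$$
Hence
$$-d=\inf_{y\in C_1}\Big(h(y)+\inf_{x^*}\big(\varphi_f(y,x^*)+h^*(-x^*)\big)\Big).$$
Apply F1 to $h$ and to $-f(\cdot,y)$, extended by $+\infty$ outside $C$. This shows that the inner infimum equals $\sup_{x\in C_1}(f(x,y)-h(x))$. □

In particular, $d\le0\le p$. Problem (EP$_f$) has no solution if $p>0$, and (DEP$_f$) has none if $d<0$.

**Lemma 2.2.** *Let $f\in\mathcal F_\omega(C)$ and let (**H**) hold. For every polytope $P\subseteq C_1$ and every $\varepsilon>0$ there are $x,y\in C_1$ such that $F(x,\cdot)\ge q-\varepsilon$ and $F(\cdot,y)\le-p+\varepsilon$ on $P$.*

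*Proof.* Since $\min_P\sup_{C_1}F\ge q$, the point $x$ is given by F3. The same argument for $\hat f$ gives $y$. □

For a nonempty bounded set $K\subseteq X$, let
$$\gamma(K)=\sup\Big|\lim_n\lim_m\langle x_m^*,x_n\rangle-\lim_m\lim_n\langle x_m^*,x_n\rangle\Big|,$$
where the supremum is over all sequences $(x_n)$ in $K$ and $(x_m^*)$ in $B_{X^*}$ for which the limits exist. By [8], $\gamma(K)=0$ if and only if $K$ is relatively weakly compact.

The next two lemmas are variants of results in [11] and [9], respectively. We prove them in the form needed here.

**Lemma 2.3.** *Let $(x_n)_{n\ge1}$ be a sequence in a bounded set $K$, let $r>\gamma(K)$, and set $D_k=\operatorname{co}\{x_n:n>k\}$. There is $v\in D_0$ such that $\operatorname{dist}(v,D_k)<r$ for all $k$.*

*Proof.* Suppose not, and take $\gamma(K)<r'<r$. The open sets $\{v:\operatorname{dist}(v,D_k)>r'\}$ increase with $k$ and cover $D_0$. By compactness, each polytope $\operatorname{co}\{x_1,\dots,x_m\}$ lies in one of them, say the one with index $k(m)$. By separation, there is $x_m^*\in B_{X^*}$ with
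$$\langle x_m^*,x_n-x_j\rangle\ge r'\qquad(j\le m,\ n>k(m)).$$
Pass to subsequences for which both iterated limits exist. Letting $n\to\infty$, then $m\to\infty$, then $j\to\infty$, we get $\gamma(K)\ge r'$, a contradiction. □

**Lemma 2.4.** *If $K$ is bounded and $0<r<\gamma(K)$, there is a sequence $(x_n)_{n\ge1}$ in $K$ such that*
$$\Big\|\sum_nc_nx_n\Big\|\ge r\max_m\Big|\sum_{n\le m}c_n\Big|\tag{1}$$
*for every finitely supported real sequence $(c_n)$ with $\sum_nc_n=0$.*

*Proof.* Choose $x_n\in K$, $x_m^*\in B_{X^*}$ and $\varepsilon>0$ such that the numbers $\alpha=\lim_n\lim_m\langle x_m^*,x_n\rangle$ and $\beta_m=\lim_n\langle x_m^*,x_n\rangle$ satisfy $\alpha-\beta_m>r+2\varepsilon$ for all $m$. We may assume that $|\lim_m\langle x_m^*,x_n\rangle-\alpha|<\varepsilon2^{-n}$ for all $n$. Extracting terms in the order $x_1,x_1^*,x_2,x_2^*,\dots$, we may further assume that
$$|\langle x_m^*,x_n\rangle-\alpha|<\varepsilon2^{-n}\quad(n\le m),\qquad|\langle x_m^*,x_n\rangle-\beta_m|<\varepsilon2^{-n}\quad(n>m).$$
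Let $S_m=\sum_{n\le m}c_n$ and $S=\max_m|S_m|$. Since $|c_n|\le2S$,
$$\Big|\Big\langle x_m^*,\sum_nc_nx_n\Big\rangle-(\alpha-\beta_m)S_m\Big|\le2\varepsilon S.$$
Taking $m$ with $|S_m|=S$ gives (1). □

## 3. Primal and dual values on bounded sets

For $r\ge0$ define
$$R_\omega(r)=\Big\{(a,b)\in\mathbb R_+^2:\ a+b\le\omega(r),\quad\max\{a,b\}\le\int_0^1\min\{a+b,\omega(rt)\}\,dt\Big\}.$$
This set is closed and increases with $r$.

**Theorem 3.1.** *Let $C$ be bounded, let $f\in\mathcal F_\omega(C)$, and let (**H**) hold. Then $(p,-d)\in R_\omega(\gamma(C))$.*

*Proof.* Write $\gamma=\gamma(C)$, and recall that $-d=q$. Fix $\varepsilon>0$ and $r>\gamma$. Choose $x_0\in C_1$ with
$$F(x_0,y)\ge-p-\varepsilon\qquad\forall y\in C_1.\tag{2}$$
By Lemma 2.2, we can choose $y_0,x_1,y_1,x_2,\dots$ in $C_1$ successively so that
$$F(\cdot,y_n)\le-p+\varepsilon\quad\text{on }\operatorname{co}\{x_0,\dots,x_n\},\tag{3}$$
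$$F(x_{n+1},\cdot)\ge q-\varepsilon\quad\text{on }P_n:=\operatorname{co}\{x_0,\dots,x_n,y_0,\dots,y_n\}.\tag{4}$$

The sequence $(h(x_n))$ is bounded above, by (4) evaluated at $x_0$. It is bounded below because $h$ has a continuous affine minorant. Properties (2)–(4) persist along any subsequence of the pairs $(x_n,y_n)$ that retains the index $0$. We may therefore assume that, for some $\lambda\in\mathbb R$,
$$\lambda-\varepsilon\le h(x_n)\le\lambda\qquad(n\ge1).$$
Let $D_k=\operatorname{co}\{x_n:n>k\}$. Then $h\le\lambda$ on $D_0$. By (4) and the concavity of $f(\cdot,y)$,
$$f(u,y)\ge q+\lambda-h(y)-2\varepsilon\qquad(u\in D_k,\ y\in P_k).\tag{5}$$

Lemma 2.3 provides integers $k_0<k_1<\cdots$ and points
$$v\in\operatorname{co}\{x_1,\dots,x_{k_0}\},\qquad u_i\in\operatorname{co}\{x_n:k_{i-1}<n\le k_i\}\quad(i\ge1),$$
with $\|u_i-v\|<r$ for all $i$.

We first bound $p+q$. By (3), $f(v,y_{k_0})\le-p+\varepsilon+\lambda-h(y_{k_0})$. Subtracting this from (5), written for $u=u_1$ and $y=y_{k_0}$, gives $p+q-3\varepsilon\le\omega(r)$. As $\varepsilon$ and $r$ are arbitrary,
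$$p+q\le\omega(\gamma).\tag{6}$$

Next we use the diagonal condition. Fix $s\in[0,1]$ and $N\ge1$, and set, for $1\le i\le N$,
$$z=(1-s)x_0+\frac sN\sum_{j=1}^Nu_j,\qquad z_i=(1-s)x_0+\frac sN\Big(\sum_{j<i}u_j+(N-i+1)v\Big).$$
Then $z_i\in P_{k_{i-1}}$ and $\|z-z_i\|\le sr(N-i+1)/N$. Both $h(z)$ and $h(z_i)$ are at most $\mu:=(1-s)h(x_0)+s\lambda$. From (2) and (5) we obtain
$$f(x_0,z)\ge-p+h(x_0)-\mu-\varepsilon,\qquad f(u_i,z)\ge q+\lambda-\mu-2\varepsilon-\omega\Big(sr\,\frac{N-i+1}N\Big).$$
By concavity in the first variable,
$$0=f(z,z)\ge(1-s)f(x_0,z)+\frac sN\sum_{i=1}^Nf(u_i,z)\ge sq-(1-s)p-2\varepsilon-\frac sN\sum_{j=1}^N\omega\Big(\frac{srj}N\Big).$$
Let $N\to\infty$. Since $\varepsilon$ and $r$ are arbitrary, we get
$$q\le(1-s)(p+q)+\int_0^s\omega(\gamma t)\,dt\qquad\forall s\in[0,1].$$
By (6), we can choose $s$ with $\omega(\gamma s)=p+q$. The right-hand side then equals $\int_0^1\min\{p+q,\omega(\gamma t)\}\,dt$. Replacing $f$ by $\hat f$ exchanges $p$ and $q$, so the same bound holds for $p$. □

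The next theorem shows that, up to closure, there is no other constraint. Its construction is a nonlinear version of Wald's game.

**Theorem 3.2.** *Let $K$ be nonempty, bounded, closed and convex, and let $0<\theta<1$. There is a nonempty closed convex set $C\subseteq K$ such that, with $h=\operatorname{dist}(\cdot,C)^2$, every point of $\theta R_\omega(\gamma(K))$ equals $(p(f,h),-d(f,h))$ for some $f\in\mathcal F_\omega(C)$.*

*Proof.* If $\gamma(K)=0$, take $C=K$ and $f=0$. Otherwise, set $r=\theta\gamma(K)$ and take $(x_n)$ from Lemma 2.4. Let $C_0=\operatorname{co}\{x_n:n\ge1\}$ and $C=\overline{C_0}$. The function $h$ satisfies (**H**) and vanishes on $C$. Since $\theta\omega(t)\le\omega(\theta t)$, we have $\theta R_\omega(\gamma(K))\subseteq R_\omega(r)$. It therefore suffices to realize a given $(a,b)\in R_\omega(r)$.

For $x=\sum_n\lambda_nx_n\in C_0$, let $V_x:[0,+\infty[\,\to[0,1]$ be affine between consecutive integers, with
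$$V_x(m)=\sum_{n>m}\lambda_n\qquad(m=0,1,\dots).$$
By (1), the map $x\mapsto V_x$ is well defined and affine, and
$$\|V_x-V_y\|_\infty\le\|x-y\|/r.\tag{7}$$
Each $V_x$ is nonincreasing, starts at $1$ and is eventually $0$. Thus $-dV_x$ is a probability measure.

Set
$$G=a+b,\qquad\sigma(t)=\min\{G,\omega(rt)\},\qquad I=\int_0^1\sigma(t)\,dt.$$
Then $\sigma$ is a modulus, $\sigma(1)=G$, and $a,b\le I$. Define
$$f_0(x,y)=I+\int_0^\infty\sigma(V_y)\,dV_x\qquad(x,y\in C_0).$$
This bifunction is affine in $x$, convex in $y$, and takes values in $[I-G,I]$. A change of variable gives $f_0(x,x)=0$.

We check the modulus condition. Since $\sigma$ is nondecreasing and subadditive, (7) gives
$$|f_0(x,y)-f_0(x,y')|\le\sigma(\|V_y-V_{y'}\|_\infty)\le\omega(\|y-y'\|).$$
For the first variable, put $\delta=\|V_x-V_{x'}\|_\infty\le1$. The function $V_x-V_{x'}$ vanishes at $0$ and near infinity, and $\sigma\circ V_y$ has total variation $\sigma(1)$. Integration by parts yields
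$$|f_0(x,y)-f_0(x',y)|\le\delta\sigma(1)\le\sigma(\delta)\le\omega(\|x-x'\|).$$
Hence $f_0$ extends by continuity to an element of $\mathcal F_\omega(C)$.

Let $y\in\operatorname{co}\{x_1,\dots,x_m\}$ and $n>m$. Then $V_y=0$ on $[m,+\infty[$ and $V_{x_n}=1$ on $[0,m]$. Therefore
$$f_0(x_n,y)=I=\max f_0,\qquad\hat f_0(x_n,y)=G-I=\max\hat f_0.$$
Since $G-I\le b\le I$, there is $\tau\in[0,1]$ with $b=\tau I+(1-\tau)(G-I)$. Let $f=\tau f_0+(1-\tau)\hat f_0$. Then
$$\sup_{x\in C}f(x,y)=b,\qquad\sup_{x\in C}\hat f(x,y)=G-b=a$$
for all $y\in C_0$, and by uniform continuity for all $y\in C$. Proposition 2.1 gives $p=a$ and $-d=b$. □

**Corollary 3.3.** *Let $K$ be nonempty, bounded, closed and convex, and write $\gamma=\gamma(K)$. Consider all nonempty closed convex sets $C\subseteq K$, all $f\in\mathcal F_\omega(C)$, and all $h$ satisfying (**H**). The closure of the set of pairs $(p,-d)$ is $R_\omega(\gamma)$. In particular,*
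$$\sup p=\sup(-d)=\int_0^1\omega(\gamma t)\,dt,\qquad\sup(p-d)=\omega(\gamma).$$
*For $\omega(t)=Lt$, the closure is $\{(a,b)\in\mathbb R_+^2:(a+b)^2\le2L\gamma\min\{a,b\}\}$.*

*Proof.* The first assertion follows from Theorems 3.1 and 3.2, since $\gamma(C)\le\gamma$. Put $I=\int_0^1\omega(\gamma t)\,dt$. Then $\omega(\gamma)/2\le I\le\omega(\gamma)$, so $R_\omega(\gamma)$ contains $(I,\omega(\gamma)-I)$ and $(\omega(\gamma)-I,I)$. This gives the suprema.

In the Lipschitz case we may assume $\gamma>0$. For $0\le G\le L\gamma$,
$$\int_0^1\min\{G,L\gamma t\}\,dt=G-\frac{G^2}{2L\gamma}.$$
The second condition defining $R_\omega(\gamma)$ thus becomes $(a+b)^2\le2L\gamma\min\{a,b\}$, and this inequality implies $a+b\le L\gamma$. □

Under suitable assumptions in a reflexive space, it is shown in [2] that $\Phi_f$ is null on the diagonal and that $\Phi_{\hat f}=\widehat{\Phi_f}$. We can now measure the failure of both properties on the diagonal.

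**Corollary 3.4.** *Let $C$ be bounded and $f\in\mathcal F_\omega(C)$. For every $x^*\in X^*$,*
$$-\int_0^1\omega(\gamma(C)t)\,dt\le\Phi_f(x^*,x^*)\le0,\qquad0\le\widehat{\Phi_f}(x^*,x^*)-\Phi_{\hat f}(x^*,x^*)\le\omega(\gamma(C)).$$
*If $C$ varies among the closed convex subsets of a bounded closed convex set $K$, the corresponding bounds with $\gamma(K)$ are optimal.*

*Proof.* Take $h=\operatorname{dist}(\cdot,C)^2-x^*$. Then $\Phi_f(x^*,x^*)=-q(f,h)$ and $\Phi_{\hat f}(x^*,x^*)=-p(f,h)$. Apply Theorem 3.1, and apply Theorem 3.2 with $x^*=0$. □

**Example 3.5.** Let $C=\{x\in\ell^1:x\ge0,\ \sum_nx_n=1\}$ and $h=\operatorname{dist}(\cdot,C)^2$. Wald's game
$$f(x,y)=\sum_{m,n}\operatorname{sgn}(m-n)\,x_my_n$$
belongs to $\mathcal F_1(C)$ and has $p=-d=1$. Here $\gamma(C)=2$, so this pair is the tip of the lens.

## 4. The largest duality gap for a given function $h$

We now fix $C$, which may be unbounded, and a function $h$ satisfying (**H**). Recall that $h_C$ equals $h$ on $C$ and $+\infty$ elsewhere. Define
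$$\Delta_L(h_C)=\sup\big\{h_C^{***}(x^*+\tfrac12\xi)-h_C^*(x^*):\ x^*\in X^*,\ \xi\in X^\perp,\ \|x^*+\xi\|\le L\big\}.$$
If $X$ is reflexive, then $X^\perp=\{0\}$ and $\Delta_L(h_C)=0$.

The factor $\frac12$ comes from averaging over iterated limits, a device familiar from the work of Davie and Gamelin [4] on extensions of polynomials.

**Theorem 4.1.** *Let $f\in\mathcal F_L(C)$ and let (**H**) hold. Then $p\le\Delta_L(h_C)$ and $-d\le\Delta_L(h_C)$.*

*Proof.* By Proposition 2.1, it suffices to bound $q$. Fix $\varepsilon>0$ and $y_0\in C_1$, and order the polytopes $P\subseteq C_1$ containing $y_0$ by inclusion. For each $P$, Lemma 2.2 gives $x_P\in C_1$ with $F(x_P,\cdot)\ge q-\varepsilon$ on $P$.

The function $y\mapsto\inf_{z\in C}(f(x_P,z)+L\|y-z\|)$ is a convex $L$-Lipschitz extension of $f(x_P,\cdot)$ to $X$. On $P$ it majorizes the concave function $q-\varepsilon+h(x_P)-h$. By F2, there are $c_P\in\mathbb R$ and $x_P^*\in LB_{X^*}$ such that
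$$c_P-\langle x_P^*,y\rangle\le f(x_P,y)\qquad\forall y\in C,\tag{8}$$
$$c_P-\langle x_P^*,y\rangle\ge q-\varepsilon+h(x_P)-h(y)\qquad\forall y\in P.\tag{9}$$

Take $y=y_0$ in both inequalities. Since $f(x_P,y_0)\le L\|x_P-y_0\|$ and $h$ is supercoercive, the nets $(x_P)$ and $(c_P)$ are bounded. Pass to a subnet along which
$$c_P\to c,\qquad x_P\to x^{**}\ \text{ weak* in }X^{**},\qquad x_P^*\to x^*+\xi\ \text{ weak* in }X^{***},$$
where $x^*\in X^*$, $\xi\in X^\perp$ and $\|x^*+\xi\|\le L$.

Every $y\in C_1$ eventually belongs to $P$, and $h_C^{**}(x^{**})\le\liminf h(x_P)$. Passing to the limit in (9) and then taking the supremum over $y$, we find
$$c\ge q-\varepsilon+h_C^{**}(x^{**})+h_C^*(x^*).\tag{10}$$

Now take indices $P_1,\dots,P_N$ and set $z=\frac1N\sum_jx_{P_j}$. By concavity and (8),
$$0=f(z,z)\ge\frac1N\sum_ic_{P_i}-\frac1{N^2}\sum_{i,j}\langle x_{P_i}^*,x_{P_j}\rangle.$$
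The $N$ terms with $i=j$ are bounded by a constant $M$ independent of $N$ and of the indices. In the remaining terms, pass to the limit along the subnet, first in $P_N$, then in $P_{N-1}$, and so on. Each term with $i<j$ tends to $\langle x^*+\xi,x^{**}\rangle$, and each term with $i>j$ tends to $\langle x^{**},x^*\rangle$. Thus
$$c\le\frac MN+\frac{N-1}N\big\langle x^*+\tfrac12\xi,\,x^{**}\big\rangle.$$
Letting $N\to\infty$ and using (10), we conclude that
$$q-\varepsilon\le\big\langle x^*+\tfrac12\xi,\,x^{**}\big\rangle-h_C^{**}(x^{**})-h_C^*(x^*)\le\Delta_L(h_C).\qquad\square$$

The reverse inequality rests on the following construction. Its final symmetrization is in the spirit of Krauss [10].

**Lemma 4.2.** *Let (**H**) hold. Let $x^{**}\in\operatorname{dom}h_C^{**}$, $x^*\in X^*$ and $\beta\in\mathbb R$, and put $\alpha=\langle x^{**},x^*\rangle$. Suppose that a sequence $(x_m^*)_{m\ge1}$ in $LB_{X^*}$ satisfies $\langle x^{**},x_m^*\rangle>\beta$ for all $m$, and has $x^*$ as a cluster point for pointwise convergence on $C_1$. Then for every $\varepsilon>0$ there is $f\in\mathcal F_L(C)$ with $f=\hat f$ and*
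$$p(f,h)=-d(f,h)\ge\frac{\alpha+\beta}2-h_C^{**}(x^{**})-h_C^*(x^*)-3\varepsilon.$$

*Proof.* The epigraph of $h_C^{**}$ is the weak* closure of that of $h_C$. Hence we can choose $x_n\in C_1$ with
$$h(x_n)<h_C^{**}(x^{**})+\varepsilon,\qquad\langle x^*,x_n\rangle>\alpha-\varepsilon,\qquad\langle x_m^*,x_n\rangle>\beta\quad(m\le n).$$
By supercoercivity, $M:=\sup_{m,n}|\langle x_m^*,x_n\rangle|$ is finite. Fix $N$ with $\frac2N(2M+|\alpha+\beta-\varepsilon|)\le\varepsilon$.

Call a tuple of integers $0=m_0<m_1<\dots<m_N$ *admissible* if
$$\langle x_{m_i}^*,x_n\rangle>\alpha-\varepsilon\qquad(1\le i\le N,\ 1\le n\le m_{i-1}).$$
To such a tuple associate
$$u=\frac1N\sum_{i=1}^Nx_{m_i},\qquad u^*=\frac1N\sum_{i=1}^Nx_{m_i}^*.$$
Note that $u\in C_1$ and $h(u)<h_C^{**}(x^{**})+\varepsilon$. By the cluster point assumption, for each $y\in C_1$ we can choose $m_1,\dots,m_N$ successively so that the tuple is admissible and
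$$\langle u^*,y\rangle<\langle x^*,y\rangle+\varepsilon.\tag{11}$$

Let $(u,u^*)$ and $(v,v^*)$ come from admissible tuples $(m_i)$ and $(n_j)$, possibly equal. Suppose that the intervals $]m_{i-1},m_i]$ and $]n_{j-1},n_j]$ are disjoint, say $m_i\le n_{j-1}$. Then
$$\langle x_{m_i}^*,x_{n_j}\rangle+\langle x_{n_j}^*,x_{m_i}\rangle>\beta+\alpha-\varepsilon.$$
The intervals meet for at most $2N$ of the $N^2$ pairs $(i,j)$. Indeed, the nonempty intersections are pairwise disjoint, and each has its right endpoint among $m_1,\dots,m_N,n_1,\dots,n_N$. Averaging over $(i,j)$ and using the choice of $N$, we get
$$\langle u^*,v\rangle+\langle v^*,u\rangle\ge\alpha+\beta-2\varepsilon.\tag{12}$$

To each admissible tuple attach the pair $(u,a)$, where $a$ is the $L$-Lipschitz affine function
$$a(y)=\frac{\alpha+\beta}2-\varepsilon-\langle u^*,y\rangle.$$
Let $\mathcal A$ be the convex hull of all these pairs. The expression $a(v)+b(u)$ is affine in each of $(u,a)$ and $(v,b)$. So (12) gives $a(v)+b(u)\le0$ for all $(u,a),(v,b)\in\mathcal A$. Define
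$$f_0(x,y)=\sup_{(u,a)\in\mathcal A}\big(a(y)-L\|x-u\|\big)\qquad(x,y\in C).$$
For $(u,a),(v,b)\in\mathcal A$ we have
$$a(y)-L\|x-u\|+b(x)-L\|y-v\|\le a(v)+b(u)\le0.$$
Thus $f_0$ is finite and $f_0\le\hat f_0$. It is $L$-Lipschitz in each variable and convex in $y$. It is also concave in $x$, because $\mathcal A$ is convex and the expression under the supremum is jointly concave in $(x,u,a)$.

Consequently, $f=\frac12(f_0+\hat f_0)$ belongs to $\mathcal F_L(C)$, satisfies $f=\hat f$, and majorizes $f_0$. Given $y\in C_1$, take a tuple as in (11). Since $f(u,y)\ge a(y)$,
$$F(u,y)\ge\frac{\alpha+\beta}2-\big(\langle x^*,y\rangle-h(y)\big)-h_C^{**}(x^{**})-3\varepsilon.$$
The term in parentheses is at most $h_C^*(x^*)$. This bounds $q(f,h)$ from below, and Proposition 2.1 completes the proof. □

**Theorem 4.3.** *Let (**H**) hold, and suppose that $C\cap\operatorname{dom}h$ is separable. Then, with the suprema taken over $f\in\mathcal F_L(C)$,*
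$$\sup p=\sup(-d)=\tfrac12\sup(p-d)=\Delta_L(h_C).$$
*The suprema are unchanged if only bifunctions with $f=\hat f$ are allowed.*

*Proof.* The upper bounds follow from Theorem 4.1. Take $x^*\in X^*$ and $\xi\in X^\perp$ with $\|x^*+\xi\|\le L$. Let $x^{**}\in\operatorname{dom}h_C^{**}$ and $\beta<\langle x^*+\xi,x^{**}\rangle$, and let $(y_j)$ be dense in $C_1$. By Goldstine's theorem, there are $x_m^*\in LB_{X^*}$ with
$$\langle x^{**},x_m^*\rangle>\beta,\qquad|\langle x_m^*-x^*,y_j\rangle|<1/m\quad(j\le m).$$
Then $x_m^*\to x^*$ pointwise on $C_1$, so Lemma 4.2 applies. Letting $\varepsilon\to0$ and $\beta\to\langle x^*+\xi,x^{**}\rangle$, we see that the supremum of $p=-d$ over the bifunctions with $f=\hat f$ is at least
$$\big\langle x^*+\tfrac12\xi,\,x^{**}\big\rangle-h_C^{**}(x^{**})-h_C^*(x^*).$$
Now take the supremum over $x^{**}$, and then over $x^*$ and $\xi$. □

We leave open whether separability can be omitted for every $h$. It can be omitted in the case considered next.

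## 5. The regularized equilibrium problem

Let $C=X$ and $h=\psi(\|\cdot\|)$, where $\psi:\mathbb R\to[0,+\infty]$ is even, convex, lower semicontinuous, supercoercive and finite near $0$, with $\psi(0)=0$. Then (**H**) holds. By [5, Chapter I, Proposition 4.2], applied repeatedly,
$$h^*=\psi^*(\|\cdot\|),\qquad h^{**}=\psi(\|\cdot\|),\qquad h^{***}=\psi^*(\|\cdot\|),$$
each on the appropriate dual space. The function $\psi^*$ is finite and continuous, and both $\psi$ and $\psi^*$ are nondecreasing on $[0,+\infty[$.

**Theorem 5.1.** *Let $X$ be any nonreflexive Banach space, and let $h=\psi(\|\cdot\|)$ be as above. Then, with the suprema taken over $f\in\mathcal F_L(X)$,*
$$\sup p=\sup(-d)=\tfrac12\sup(p-d)=\max_{0\le s\le L}\Big(\psi^*\Big(\frac{L+s}2\Big)-\psi^*(s)\Big).$$

*Proof.* If $\|x^*+\xi\|\le L$, then $s:=\|x^*\|\le L$ and $\|x^*+\frac12\xi\|\le(L+s)/2$. So Theorem 4.1 gives the upper bounds.

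For the lower bounds, we first find an element of $X^\perp$ that can be approximated from a separable subspace of $X^*$. Since $X^*$ is not reflexive, it has a separable nonreflexive closed subspace $W_0$. Take $\eta$ in the weak* closure of $W_0$ in $X^{***}$, with $\eta\notin W_0$. Then $\eta\notin X^*$, because $W_0$ is weakly closed. Hence $\eta=w^*+\xi$ with $w^*\in X^*$ and $0\ne\xi\in X^\perp$.

Normalize $\xi$ so that $\|\xi\|=1$. It belongs to the weak* closure of the separable space $W=W_0+\mathbb Rw^*$, and this closure is canonically isometric to $W^{**}$. Let $(w_m^*)$ be a dense sequence in $B_W$ in which every term is repeated infinitely often. By Goldstine's theorem, $\xi$ is a weak* cluster point of $(w_m^*)$ in $X^{***}$.

Fix $0<\rho<1$. Choose $e^{**}\in B_{X^{**}}$ with $\langle\xi,e^{**}\rangle>\rho$, and then $e^*\in B_{X^*}$ with $\langle e^{**},e^*\rangle>\rho$. Keep only those $w_m^*$ for which $\langle e^{**},w_m^*\rangle>\rho$. The remaining sequence still clusters at $\xi$. Since $\xi\in X^\perp$, it clusters at $0$ for pointwise convergence on $X$.

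Let $0\le s\le L$, and let $t>0$ with $\psi(t)<+\infty$. Apply Lemma 4.2 to
$$x^{**}=te^{**},\qquad x^*=se^*,\qquad x_m^*=se^*+(L-s)w_m^*,\qquad\beta=\rho tL.$$
Here $\alpha\ge\rho ts$, $h^{**}(x^{**})\le\psi(t)$ and $h^*(x^*)\le\psi^*(s)$. The supremum of $p=-d$ over the bifunctions with $f=\hat f$ is therefore at least
$$\rho t\,\frac{L+s}2-\psi(t)-\psi^*(s).$$
Let $\rho\to1$, and take the supremum over $t$ and $s$. □

**Example 5.2.** For $h=\frac12\|\cdot\|^2$, the function to be maximized is $\frac18(L+s)^2-\frac12s^2$, and its maximum is attained at $s=L/3$. Together with Theorem 4.1, this gives
$$\sup_{f\in\mathcal F_L(X)}p=\sup_{f\in\mathcal F_L(X)}(-d)=\begin{cases}0&\text{if }X\text{ is reflexive},\\ L^2/6&\text{otherwise}.\end{cases}$$
The supremum of the duality gap is accordingly $0$ or $L^2/3$. No intermediate value occurs, and renorming the space does not change the constant.

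**Remark 5.3.** Take for $\psi$ the indicator function of $[-1,1]$. Theorems 4.1 and 5.1 show that, for $C=B_X$ and $h$ vanishing on $C$, the supremum of $p-d$ over $\mathcal F_L(B_X)$ is $L$ in every nonreflexive space. On the other hand, Example 3.5 exhibits a subset of $B_{\ell^1}$ on which the gap $2L$ occurs. Thus the feasible set must be allowed to vary in Corollary 3.3. For a fixed separable feasible set and Lipschitz bifunctions, the supremum of the gap is given by Theorem 4.3.
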